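# Deterministic Score Feedback Is Nearly Optimal from Most Initial States at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising-based control diffuses a target distribution through the input channels of a system and feeds the score of the diffused density back to the noise-free system. We show that this construction produces nearly optimal trajectories from most initial states when the noise is small.

The first result concerns smooth control-affine systems with drift, on a closed manifold or on $\mathbb R^n$ under boundedness conditions, with a smooth compactly supported target density. No bracket condition is imposed. The score feedback with twice the time-reversing gain steers to the target almost every state that can be steered there. Its cost, quadratic in the control, converges locally in measure to the optimal cost.

The second result concerns bracket-generating driftless systems on closed manifolds, arbitrary target measures, and the time-reversing feedback itself. From every initial state, the distance to the target never increases by more than an error that vanishes with the noise. Outside an exponentially small set of initial states, the trajectory is a nearly shortest path. Abnormal minimizers are allowed. Slowing the noise near obstacles then gives collision-free planning for such systems, from compact sets of initial states in any connected open domain.

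## I. Introduction

Optimal feedback for a nonlinear system is described by a Hamilton–Jacobi equation. Its solution is usually not differentiable, and for underactuated systems it need not be Lipschitz. A good approximation of the optimal cost therefore does not by itself give a good feedback law.

Elamvazhuthi, Gadginmath and Pasqualetti [1] proposed a synthesis that avoids this equation. Following score-based generative models [2], they spread the target distribution with noise and use the logarithmic gradient of the resulting density as a deterministic feedback. For controllable driftless systems and stable controllable linear systems, they prove that this feedback reverses the diffusion and returns the state to the target in a probabilistic sense. They present the method as an alternative to optimal control, with no claim about its cost, and leave more general stabilization results open.

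This paper shows that little optimality is lost. Removing the noise from the closed loop leaves a second-order error term in the cost, and this term can be large. It is, however, essentially the divergence of the closed-loop vector field. A trajectory can overpay only where the flow expands volume at an exponential rate, and a target of finite volume leaves little room for such expansion.

### A. Contribution

1. **Optimal cost for systems with drift.** Under the smoothness and boundedness conditions of Assumption II.1, and for a smooth compactly supported target density, the doubled score feedback reaches the target from almost every state from which this is possible. On compact sets where the optimal cost is continuous, the states that overpay by $\eta$ have volume at most $e^{-\eta/(3\varepsilon)}$ for small noise $\varepsilon$ (Theorem IV.2).

2. **Stability from every state.** For bracket-generating driftless systems on closed manifolds, we construct a Lyapunov function for the feedback of [1]. It bounds the distance to the target along every trajectory, up to an offset that vanishes with the noise and a term proportional to the input disturbance (Theorem IV.5).

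3. **Shortest paths and planning.** In the same setting, the feedback of [1] follows nearly shortest paths outside an exponentially small set of initial states (Theorem IV.6). A modified forward process gives collision-free planning from compact sets of states, with no assumption on the boundary of the domain (Corollary IV.7).

*Comparison with prior work on optimal feedback.* The logarithmic transformation of Fleming [3], which underlies path integral control [4], identifies the doubled score as an optimal control for the *noisy* system. Convergence of the corresponding values is classical [5]. Neither fact bounds the cost of the loop once the noise is removed. Nearly optimal deterministic feedbacks have been built by patching optimal trajectories [6] and by smoothing sufficiently regular value functions [7]. Both constructions start from a solution of the optimal control problem, whereas the feedback here is prescribed by a linear equation. The geodesic synthesis of [8] assumes, apart from a three-dimensional case, that no nontrivial abnormal path is minimizing.

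*Recent work on time reversal and score estimates.* The controllers of [9], [10] keep the noise in the reverse process. Elamvazhuthi [11], [12] connects deterministic denoising with optimal control for linear systems and proposes feedback constructions for nonlinear ones. In Euclidean space, small-noise denoising is known to approximate projection onto the data [13], [14], although the denoising flow is in general not an optimal transport map [15]. Logarithmic derivatives of sub-Riemannian heat kernels are analyzed away from abnormal minimizers in [16], and Li–Yau inequalities covering homogeneous Hörmander operators appear in [17]. We use derivative bounds of this type. We prove the ones we need and claim no novelty for them. To our knowledge, the closed-loop theorems are new.

## II. Problem setting and preliminary notions

We study the system
$$\dot x=g_0(x)+\sum_{i=1}^m u_i\,g_i(x),\qquad x\in M, \tag{1}$$
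on a horizon $[0,T]$, with the cost
$$E(x,u)=\int_0^T\big(|u(t)|^2+q(x(t))\big)\,dt,\qquad x(0)=x. \tag{2}$$

**Assumption II.1 (State space).** The fields $g_0,\dots,g_m$ and the function $q\ge0$ are smooth, and one of the following holds.

1. $M$ is a compact connected $n$-manifold without boundary, and $\mathfrak m$ is a probability measure with smooth positive density.
2. $M=\mathbb R^n$, $\mathfrak m$ is Lebesgue measure, and $g_1,\dots,g_m$, $Dg_0$ and $q$ are bounded together with all their derivatives.

Densities, divergences and Jacobians are taken with respect to $\mathfrak m$. Let $Y_i$ denote differentiation along $g_i$, and put
$$\nabla_cf=(Y_1f,\dots,Y_mf),\qquad Lf=\sum_{i=1}^m\operatorname{div}\big((Y_if)g_i\big).$$

### The forward process and its score

Let $\mu$ be the target distribution and $\varepsilon>0$ the noise level. The forward process starts with law $\mu$ and solves
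$$dX=\Big(-g_0+\varepsilon\sum_{i=1}^m(\operatorname{div}g_i)g_i\Big)ds+\sqrt{2\varepsilon}\sum_{i=1}^m g_i\circ dW_i . \tag{3}$$
If $q\ne0$, it is killed at rate $q/(4\varepsilon)$. Its density satisfies
$$\partial_s\rho=\varepsilon L\rho+\operatorname{div}(\rho g_0)-\frac{q}{4\varepsilon}\rho . \tag{4}$$
Wherever $\rho>0$, the *score feedback with gain $\kappa$* is
$$\pi^\kappa(t,x)=\kappa\varepsilon\,\nabla_c\log\rho_{T-t}(x). \tag{5}$$
It is always applied to the deterministic system (1).

**Problem II.2 (Cost of denoising).** As $\varepsilon\to0$, do the closed-loop trajectories approach the least cost, or the least length, needed to reach the target?

**Problem II.3 (Individual trajectories).** Statements about densities ignore null sets of states. Can the feedback drive some initial state far away from the target?

## III. Two score feedback laws

### A. The time-reversing law

For $\kappa=1$ and $q=0$, the closed loop transports $\rho_T$ to $\rho_{T-t}$. This is Algorithm 2 of [1] with the exact score. In the driftless case, $\mathfrak m$ is the noise distribution of that paper.

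### B. The doubled law

For $\kappa=2$, the feedback is the control used by the *stochastic* time reversal. Without the noise it no longer reproduces the forward densities, so even arrival at the target needs proof.

The function $S=-4\varepsilon\log\rho$ solves the Hamilton–Jacobi equation of (2) with an added viscosity term $\varepsilon LS$ and a term of order $\varepsilon$. The usual verification argument would need $\varepsilon LS$ to be small along the trajectory. Section V gives an example in which a trajectory fails at every noise level.

## IV. Analysis

The analysis has three steps. Longer proofs are in the Appendix.

1. **Step 1: Cost and volume.** We relate the cost of a trajectory to the Jacobian of the flow (Lemma IV.1). This settles the doubled law (Theorem IV.2).
2. **Step 2: A Lyapunov function.** At gain one the cost drops out of that identity. For driftless systems we turn the forward density into a smooth approximate distance that almost decreases along every trajectory (Proposition IV.4 and Theorem IV.5).
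3. **Step 3: Shortest paths.** The dissipation of this function, combined with the volume identity, bounds the length (Theorem IV.6).

**Lemma IV.1 (Cost–volume identity).** *Let $x(t)$ solve (1) with $u=\pi^\kappa$, $\kappa>0$, in a region where $\rho$ is smooth and positive. Let $J_t$ be the Jacobian of the flow along this solution. Then*
$$\frac{d}{dt}\log\Big(\rho_{T-t}(x(t))^\kappa J_t\Big)=\frac{\kappa-1}{\kappa\varepsilon}|u|^2+\frac{\kappa q}{4\varepsilon}-(\kappa-1)\operatorname{div}g_0 . \tag{6}$$

*Proof.* By (4), $v=\log\rho$ satisfies
$$\partial_sv=\varepsilon\big(Lv+|\nabla_cv|^2\big)+Y_0v+\operatorname{div}g_0-\frac q{4\varepsilon}.$$
Along the solution, therefore,
$$\frac{dv}{dt}=-\varepsilon Lv+(\kappa-1)\varepsilon|\nabla_cv|^2-\operatorname{div}g_0+\frac q{4\varepsilon}.$$
Liouville's formula gives $\frac d{dt}\log J_t=\operatorname{div}g_0+\kappa\varepsilon Lv$. The terms in $Lv$ cancel in the derivative of $\kappa v+\log J_t$. Substituting $|u|=\kappa\varepsilon|\nabla_cv|$ gives (6). ∎

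### A. Analysis of the doubled law (systems with drift)

Let $\mu$ have a density $\rho_0\in C_c^\infty(M)$, independent of $\varepsilon$. The target set is $O=\{\rho_0>0\}$. Every nonempty relatively compact open set arises in this way. Define
$$V(x)=\inf\{E(x,u):u\in L^2,\ x(T)\in O\},\qquad \mathcal C=\{V<\infty\}.$$
Thus $\mathcal C$ is the set of states that can be steered into $O$ at time $T$. Since $O$ is open, $\mathcal C$ is open and $V$ is upper semicontinuous. Put $V_\varepsilon=-4\varepsilon\log\rho_T$.

**Theorem IV.2 (Asymptotically optimal cost).** *Suppose Assumption II.1 holds, and apply $u=\pi^2$ to (1).*

*(a) For each $\varepsilon>0$ there is an open set $G_\varepsilon\subset\mathcal C$ with $\mathfrak m(\mathcal C\setminus G_\varepsilon)=0$ and the following property. From every $x\in G_\varepsilon$, the closed loop has a unique solution on $[0,T]$. This solution stays where the feedback is smooth, and $x(T)\in O$.*

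*(b) Its cost $E_\varepsilon(x)$ satisfies*
$$\int_{G_\varepsilon}\exp\Big(\frac{E_\varepsilon-V_\varepsilon}{2\varepsilon}\Big)d\mathfrak m\le e^{T\|\operatorname{div}g_0\|_\infty}\|\rho_0\|_2^2 . \tag{7}$$

*(c) Let $Q\subset\mathcal C$ be compact with $V|_Q$ continuous, and let $\eta>0$. For all sufficiently small $\varepsilon$,*
$$\mathfrak m\{x\in Q\cap G_\varepsilon:E_\varepsilon(x)>V(x)+\eta\}\le e^{-\eta/(3\varepsilon)} . \tag{8}$$

*(d) With no continuity assumption, $E_\varepsilon\to V$ in measure on compact subsets of $\mathcal C$. The convergence holds almost everywhere on $\mathcal C$ along any sequence with $\varepsilon_j\log j\to0$.*

Part (a) solves the target-set problem of [1] for these systems and targets, for every initial density for which it has a solution. The feedback does not depend on that density. Inequality (7) holds at every noise level and involves no derivative of the feedback.

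### B. Analysis of the time-reversing law (driftless systems)

**Assumption IV.3 (Bracket-generating driftless system).** Case 1 of Assumption II.1 holds, $g_0=0$ and $q=0$. The fields $g_1,\dots,g_m$ and their brackets of length at most $r$ span every tangent space.

Now $\mu$ may be any probability measure, including a point mass. Let $K$ be its support. The length of a trajectory is $\int|u|\,dt$. Let $d(x,y)$ be the least length needed to join $x$ to $y$, let $B(x,a)$ denote the open balls of $d$, and put $d_K=d(\cdot,K)$. This is also the minimum time to reach $K$ under the constraint $|u|\le1$.

Rescaling time preserves lengths and shows that only the product $\varepsilon T$ matters. We therefore set $\varepsilon=1$ and take $T\le1$, so that small noise means small $T$. Then
$$\rho_s(x)=\int p_s(x,y)\,\mu(dy),$$
where $p_s$ is the smooth, positive, symmetric heat kernel of $L$. The closed-loop flow is a diffeomorphism of $M$ for each $t<T$.

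Constants $c,C>0$ depend only on $M$, $\mathfrak m$ and the fields, and may change from line to line. They do not depend on $\mu$ or $T$. The target enters only through
$$\omega(s)=\inf_{a>0}\Big(a+2\sqrt{s\log(1/\beta(a))}\Big),\qquad \beta(a)=\inf_{y\in K}\mu(B(y,a)).$$
Compactness of $K$ gives $\beta(a)>0$, so $\omega(s)\to0$ as $s\to0$. Put
$$\gamma=\frac1{8r},\qquad \alpha(s)=Cs^\gamma+\omega(s),$$
with $C$ large enough for the results below. If $\beta(a)$ is bounded below by a power of $a$ near zero, as it is for finite sums of point masses, then $\alpha(s)=O(s^\gamma)$.

By the Gaussian bounds recalled in the Appendix, there are $C_0\ge1$ and $D>0$ such that
$$p_s(x,y)\le C_0s^{-D}\exp\big(-1-c\,d(x,y)^2/s\big),\qquad 0<s\le1. \tag{9}$$
Define
$$\Lambda_s(x)=\log\frac{C_0s^{-D}}{\rho_s(x)}\ge1,\qquad R_s(x)=2\sqrt{s\,\Lambda_s(x)} . \tag{10}$$

**Proposition IV.4 (Lyapunov function).** *Under Assumption IV.3, the following hold on $M$ for $0<s\le1$:*

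1. $d_K-Cs^\gamma\le R_s\le d_K+Cs^\gamma+\omega(s)$;
2. $|\nabla_cR_s|\le C$;
3. $\partial_sR_s\ge-Cs^{\gamma-1}$.

The third estimate is the essential one, because its right side is integrable at $s=0$. It holds on the cut locus and along abnormal minimizers. It answers Problem II.3.

**Theorem IV.5 (Stability from every initial state).** *Suppose Assumption IV.3 holds. Let $x(t)$ be any solution of (1) with $u=\pi^\kappa(t,x)+w(t)$, where $\kappa>0$ and $w$ is integrable. For $0\le t_0\le t<T$,*
$$d_K(x(t))\le d_K(x(t_0))+\alpha(T-t_0)+C\int_{t_0}^t|w| . \tag{11}$$

The offset $\alpha$ cannot simply be dropped, since the feedback need not vanish on $K$. The disturbance $w$ may represent the error of a learned score along the trajectory.

**Theorem IV.6 (Asymptotically shortest paths).** *Suppose Assumption IV.3 holds and $u=\pi^1$. For almost every initial state $x$, the trajectory has finite length $\ell(x)$ and converges to a point of $K$ as $t\to T$. Moreover, for every $\eta>0$,*
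$$\mathfrak m\big\{x:\ \ell(x)>d_K(x)+\alpha(T)+\eta\big\}\le2e^{-\eta^2/T}. \tag{12}$$

No control reaches $K$ with length less than $d_K(x)$, so (12) answers Problem II.2 for the time-reversing law.

In [1], obstacles are handled by reflection at a non-characteristic boundary. Theorem IV.5 allows us to slow the forward process near the obstacles instead, with no condition on the boundary.

**Corollary IV.7 (Planning among obstacles).** *Let $g_1,\dots,g_m$ be smooth and bracket-generating on a connected open set $\Omega\subset\mathbb R^n$, and let $g_0=0$. Let $\mu$ have compact support $K\subset\Omega$, and let $d^\Omega_K(x)$ be the infimum of the lengths of trajectories from $x$ to $K$ within $\Omega$. Fix a compact set $Q\subset\Omega$ and $\eta>0$.*

*There are a smooth cutoff $\chi$ and a forward diffusion started from $\mu$, with density $\rho$, such that for all small $T$ the feedback $u=\chi^2\nabla_c\log\rho_{T-t}$ has these properties.*

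1. *Every trajectory from $Q$ stays in a fixed compact subset of $\Omega$ for $0\le t<T$.*
2. *Almost every trajectory from $Q$ converges to a point of $K$.*
3. *The states in $Q$ whose trajectories are longer than $d_K^\Omega+\eta$ have Lebesgue measure at most $C'e^{-\eta^2/(9T)}$, with $C'$ independent of $T$.*

## V. Examples

*1) The role of the gain.* Take $\dot x=u$ on $\mathbb R$ with $\mu=\delta_0$ and $q=0$. Here the loop can be solved directly:
$$\pi^\kappa=-\frac{\kappa x}{2(T-t)},\qquad x(t)=x(0)(1-t/T)^{\kappa/2}.$$
The length is minimal for every gain. For $\kappa>1$ the energy is $\kappa^2/(4(\kappa-1))$ times the minimum, and for $\kappa=1$ it is infinite unless $x(0)=0$. Only the gain two minimizes energy.

*2) Exceptional states.* Take $\dot x=u$ on a circle, with uniform $\mathfrak m$, $q=0$, and a target distribution that is symmetric about a point and supported near it. The score vanishes at the antipode at all times, so that state never moves. The exceptional sets in Theorems IV.2 and IV.6 can therefore be nonempty.

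*3) Systems with drift.* Theorem IV.2 applies to every linear system, whether or not it is stable or controllable. It also applies to the inverted pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$, for which $\mathcal C=\mathbb R^2$.

*4) Nonholonomic systems.* Corollary IV.7 applies to the unicycle and to the five-dimensional chained system simulated in [1], in any connected open free space. In the chained system, motion along the second coordinate alone is both abnormal and minimizing.

## VI. Conclusion

At small noise, the exact score gives nearly optimal deterministic trajectories from most initial states. With doubled gain it approaches the optimal cost for the systems with drift of Assumption II.1. With the time-reversing gain it approaches shortest paths for bracket-generating driftless systems, and it satisfies a stability estimate from every state.

With drift, we require a target with interior and give no rate for the convergence of $V_\varepsilon$. The exponent $1/(8r)$ has not been optimized, and reflecting forward processes are not treated. Theorem IV.5 tolerates errors in the score, but the optimality theorems use the exact score. Which training losses preserve optimality remains open.

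## Appendix

### A. Results used from the literature

**Feynman–Kac representation.** Under Assumption II.1, let $\xi^x$ start at $x$ and solve (3) with $g_0$ in place of $-g_0$. For $\rho_0\in C^\infty_c(M)$, the bounded solution of (4) is
$$\rho_s(x)=\mathbb E\Big[\rho_0(\xi^x_s)\exp\int_0^s\Big(\operatorname{div}g_0-\frac q{4\varepsilon}\Big)(\xi_t^x)\,dt\Big]. \tag{13}$$
By the theory of stochastic flows [18], it is smooth on $[0,T]\times M$.

On $\mathbb R^n$, the spatial derivatives of the flow have moments bounded uniformly in $x$, and $\mathbb E(1+|\xi_s^x|^2)^{-j}\le C_j(1+|x|^2)^{-j}$ for all $j$ [18]. Differentiating (13) and using the Cauchy–Schwarz inequality shows that $\rho_s$ and its spatial derivatives decay faster than any power of $|x|$, uniformly for $s\le T$.

By the support theorem [19], the support of $\xi_T^x$ is the closure of the set reachable by (1) from $x$ at time $T$. The correction to the drift in (3) is absorbed into the control. Hence $\{\rho_T>0\}=\mathcal C$.

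**Geometry and heat kernel.** Under Assumption IV.3, $\mathfrak m$ is doubling for $d$, and $d\le C\,d_0^{1/r}$ for a fixed Riemannian distance $d_0$ [20]. In particular, volumes of small balls are bounded below by a power of the radius. Writing $d=d(x,y)$, the estimates of Jerison and Sánchez-Calle [21] are
$$p_s(x,y)\ge\frac{c\,e^{-Cd^2/s}}{\mathfrak m(B(x,\sqrt s))}, \tag{14}$$
$$p_s+s|\partial_sp_s|+s^2|\partial_s^2p_s|+\sqrt s\,|\nabla_cp_s|\le\frac{C\,e^{-cd^2/s}}{\mathfrak m(B(x,\sqrt s))}, \tag{15}$$
where $\nabla_c$ acts on $x$. They extend from bounded times to all $s>0$ by compactness and the spectral gap.

We also use the Davies–Gaffney inequality [22]. Since $\mathfrak m(M)=1$, it gives
$$\int_{F_1}\int_{F_2}p_s\,d\mathfrak m\,d\mathfrak m\le e^{-d(F_1,F_2)^2/(4s)}$$
for measurable sets $F_1,F_2$.

### B. Kernel estimates

Assumption IV.3 is in force. Put $\theta=1/(2r)=4\gamma$. The first lemma is a quantitative form of Léandre's asymptotics [23]. Its lower bound uses a logarithmic estimate in the style of Nash.

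**Lemma A.1.** *For $0<s\le2$, we have $\ |s\log p_s(x,y)+d(x,y)^2/4|\le Cs^\theta$.*

*Proof.* By positivity and compactness, it suffices to treat small $s$.

*Upper bound.* With $\delta=s^2$, write
$$p_s(x,y)=\iint p_\delta(x,z)\,p_{s-2\delta}(z,z')\,p_\delta(z',y)\,d\mathfrak m(z)\,d\mathfrak m(z').$$
Let $F_1=B(x,a\sqrt s)$ and $F_2=B(y,a\sqrt s)$. By (9), the part of the integral with $z\notin F_1$ or $z'\notin F_2$ is at most $Cs^{-2D}e^{-ca^2/s}$. Fix $a$ so that $ca^2\ge(\operatorname{diam}M)^2/4$. By (9) and the Davies–Gaffney inequality, the remaining part is at most
$$Cs^{-4D}\exp\big(-(d-2a\sqrt s)_+^2/(4s)\big).$$
Together these give $s\log p_s\le-d^2/4+C\sqrt s$.

*Lower bound.* Let $h$ be a control on $[0,1]$ with $|h|=d(x,y)$ that steers $x$ to $y$. Let $\Psi_\sigma$ be the flow of $\sum_ih_i(\sigma)g_i$. These maps and their inverses are bounded in $C^2$, uniformly in $x,y,\sigma$.

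Choose a probability density $f_0$, the square of a rescaled bump function, supported within $d_0$-distance $\sqrt s$ of $x$. Let $f_\sigma$ be its image under $\Psi_\sigma$. The $C^2$ bounds give
$$f_\sigma\le Cs^{-n/2},\qquad\int|\nabla_c\log f_\sigma|^2f_\sigma\,d\mathfrak m\le C/s .$$
The supports of $f_0$ and $f_1$ lie in $B(x,Cs^\theta)$ and $B(y,Cs^\theta)$, respectively.

Now put $\delta=s^{1+\theta}$, $s'=s-2\delta$ and $v_\sigma=\log p_{\delta+\sigma s'}(x,\cdot)$. Integrating by parts and completing the square gives
$$\begin{aligned}
\frac d{d\sigma}\int v_\sigma f_\sigma\,d\mathfrak m
&=\int\Big(s'|\nabla_cv_\sigma|^2+\nabla_cv_\sigma\cdot\big(h-s'\nabla_c\log f_\sigma\big)\Big)f_\sigma\,d\mathfrak m\\
&\ge-\frac{(d+C\sqrt s)^2}{4s'}\ \ge\ -\frac{d^2}{4s}-Cs^{\theta-1}.
\end{aligned}$$
By (14), $v_0\ge-Cs^{\theta-1}$ on the support of $f_0$. The same bound holds for $\log p_\delta(\cdot,y)$ on the support of $f_1$. The semigroup property and Jensen's inequality now give
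$$\log p_s(x,y)\ge\int\big(v_1+\log p_\delta(\cdot,y)-\log f_1\big)f_1\,d\mathfrak m\ge-\frac{d^2}{4s}-Cs^{\theta-1}. \qquad∎$$

To differentiate this estimate in $s$, we need a lower bound on second differences in time.

**Lemma A.2.** *Let $N=1+d(x,y)^2/s$, and write $p_s=p_s(x,y)$.*

*(a) For each $b>0$, $\ p_{s+h}\le C_b\,p_s$ whenever $0\le h\le bs/N$.*

*(b) $|\nabla_c\log p_s|^2\le CN/s$, $\ |\partial_s\log p_s|\le CN/s$, and $\ |\partial_s^2\log p_s|\le CN^2/s^2$.*

*(c) $\log p_{s+h}\ge\log p_s+h\,\partial_s\log p_s-CNh^2/s^2$ whenever $|h|\le s/2$.*

*Proof.* By (14), (15) and doubling, there is $A\ge2$ such that the following hold at every pair $(z,z')$, with $\zeta=d(z,z')^2/\delta$:
$$e^{c\zeta}p_\delta+\delta|\partial_\delta p_\delta|+\delta^2|\partial_\delta^2p_\delta|+\sqrt\delta\,|\nabla_cp_\delta|\le Cp_{A\delta}, \tag{16}$$
$$|\log(p_{\delta'}/p_\delta)|\le C(1+\zeta)\qquad\text{for }\delta/2\le\delta'\le A\delta. \tag{17}$$

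Let $k=\lceil N\rceil\le2N$. For $\tau>0$, put $\delta=\tau/k$, $z_0=x$ and $z_k=y$. Give $(z_1,\dots,z_{k-1})$ the probability density $p_\tau(x,y)^{-1}\prod_jp_\delta(z_{j-1},z_j)$, and put $\zeta_j=d(z_{j-1},z_j)^2/\delta$. The semigroup property says that
$$\mathbb E\prod_{j=1}^k\frac{p_{s_j}(z_{j-1},z_j)}{p_\delta(z_{j-1},z_j)}=\frac{p_{s_1+\dots+s_k}(x,y)}{p_\tau(x,y)} \tag{18}$$
for all $s_j>0$.

(a) First let $h\le s/(4N)$ and take $\tau=s+h$, so that $h\le\delta/2$. Using (18) with all $s_j=A\delta$, together with (16) and (17), we get
$$\mathbb E\exp\Big(c\sum_j\zeta_j\Big)\le C^k\,p_{A\tau}/p_\tau\le e^{Ck}.$$
By Jensen's inequality, $\mathbb E\zeta_j\le C$ for some $j$. Shorten only this step in (18), from $\delta$ to $\delta-h$. By (17) and Jensen's inequality,
$$p_s/p_{s+h}\ge\exp\big(-C(1+\mathbb E\zeta_j)\big)\ge c.$$
Since $s/N$ increases with $s$, applying this $\lceil4b\rceil$ times proves (a).

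(b) Put $\delta=s/(2N)$ and write $p_s(x,y)=\int p_\delta(x,z)p_{s-\delta}(z,y)\,d\mathfrak m(z)$. Derivatives in time and in $x$ may be placed on the first factor. By (16) and (a),
$$\delta|\partial_sp_s|+\delta^2|\partial_s^2p_s|+\sqrt\delta\,|\nabla_cp_s|\le Cp_{s+(A-1)\delta}\le Cp_s .$$
This gives (b).

(c) Take $\tau=s$, so that $\delta=s/k\le s/N$. Lengthen only the $j$th step in (18), to $A\delta$. By (16) and (a),
$$\mathbb Ee^{c\zeta_j}\le Cp_{s+(A-1)\delta}/p_s\le C.$$
Hence $\mathbb E(1+\zeta_j)^2\le C$ for every $j$.

Now take all $s_j=\delta+h/k$ in (18). Apply Jensen's inequality, and then Taylor's formula with the bound (b) on each step. This gives
$$\log\frac{p_{s+h}}{p_s}\ge ah-C\sum_j\frac{h^2}{k^2\delta^2}\,\mathbb E(1+\zeta_j)^2\ge ah-CN\frac{h^2}{s^2},$$
where $a=k^{-1}\sum_j\mathbb E\,\partial_\delta\log p_\delta(z_{j-1},z_j)$ does not depend on $h$. Letting $h\to0$ from both sides shows that $a=\partial_s\log p_s$. ∎

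**Lemma A.3.** *For $0<s\le1$,*
$$\partial_s\big(s\log p_s(x,y)\big)\le Cs^{2\gamma-1}. \tag{19}$$

*Proof.* Take $h=\frac12s^{1+\theta/2}$. By Lemma A.1,
$$\log p_{s+h}-\log p_s\le\frac{d^2h}{4s^2}+Cs^{\theta-1}.$$
Since $N\le C/s$, the error term in Lemma A.2(c) is also at most $Cs^{\theta-1}$. Multiplying by $s/h$ gives
$$s\,\partial_s\log p_s\le\frac{d^2}{4s}+Cs^{\theta/2-1}.$$
Adding $\log p_s\le-d^2/(4s)+Cs^{\theta-1}$ gives (19). ∎

### C. Proofs

**Proof of Theorem IV.2.**

(a) The feedback is smooth on the relatively open set
$$U=\{(t,x)\in[0,T]\times M:\rho_{T-t}(x)>0\},$$
whose slice at $t=0$ is $\mathcal C$. Consider the maximal solutions in $U$. Let $\mathcal D_t$ be the open set of initial states whose solution exists on $[0,t]$. The flow $\Phi_t$ is a diffeomorphism of $\mathcal D_t$ onto its image. Put $H=e^{T\|\operatorname{div}g_0\|_\infty}$. Integrating (6) with $\kappa=2$ gives
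$$\rho_T(x)^2\exp\Big(\frac1{2\varepsilon}\int_0^t(|u|^2+q)\Big)\le H\,\rho_{T-t}(\Phi_tx)^2J_t(x). \tag{20}$$

The derivative of $\log\rho_{T-t}$ along the flow is
$$\dot v=-\varepsilon\frac{L\rho}\rho-\operatorname{div}g_0+\frac q{4\varepsilon}+2\varepsilon\frac{|\nabla_c\rho|^2}{\rho^2}.$$
Let $F=|\pi^2|^2+|\dot v|$ on $U$. By (20) and a change of variables,
$$\int_0^T\!\!\int_{\mathcal D_t}F(t,\Phi_tx)\,\rho_T(x)^2\,d\mathfrak m\,dt\le C_\varepsilon\int_0^T\!\!\int_M\big(|\nabla_c\rho|^2+\rho|L\rho|+\rho^2\big)\,d\mathfrak m\,ds<\infty .$$
So for almost every $x\in\mathcal C$, $F$ is integrable over the whole lifetime of the solution.

Such a solution has a square-integrable control. It therefore has a limit in $M$ at the end of its lifetime, by Grönwall's inequality when $M=\mathbb R^n$. Also, $\log\rho$ stays bounded along it, so the limit point belongs to $U$. By maximality, the solution exists on $[0,T]$, and $\rho_0(x(T))>0$. Take $G_\varepsilon=\mathcal D_T$.

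(b) At $t=T$, the left side of (20) equals $\exp((E_\varepsilon-V_\varepsilon)/(2\varepsilon))$. Integrate over $G_\varepsilon$ and change variables.

(c) We use the Freidlin–Wentzell lower bound [5] in the form
$$\limsup_{\varepsilon\to0,\ x\to\bar x}V_\varepsilon(x)\le V(\bar x),\qquad\bar x\in\mathcal C, \tag{21}$$
and recall its proof. Let $h\in L^2$ steer $\bar x$ into $O$ along a path $z$. Let $\xi^{x,h}$ be the diffusion $\xi^x$ with the additional drift $\sum_ih_ig_i$. By the Cameron–Martin formula, (13) at $s=T$ remains true with $\xi^{x,h}$ in place of $\xi^x$ if we insert the factor
$$\exp\Big(-\frac1{\sqrt{2\varepsilon}}\int_0^Th\cdot dW-\frac1{4\varepsilon}\int_0^T|h|^2\Big).$$
As $\varepsilon\to0$ and $x\to\bar x$, the path $\xi^{x,h}$ converges uniformly to $z$ in probability. For any $\delta>0$, the following three events then eventually hold together with probability at least $1/4$:
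$$\int h\cdot dW\le0,\qquad\rho_0(\xi_T^{x,h})\ge\tfrac12\rho_0(z(T)),\qquad\int q(\xi^{x,h})\le\int q(z)+\delta .$$
Hence $V_\varepsilon(x)\le E(\bar x,h)+\delta+O(\varepsilon)$, which proves (21).

By (21), compactness of $Q$ and continuity of $V|_Q$, we have $V_\varepsilon\le V+\eta/4$ on $Q$ for small $\varepsilon$. Markov's inequality and (7) bound the measure in (8) by $H\|\rho_0\|_2^2\,e^{-3\eta/(8\varepsilon)}$. This is at most $e^{-\eta/(3\varepsilon)}$ for small $\varepsilon$.

(d) We have $E_\varepsilon\ge V$ on $G_\varepsilon$. By Lusin's theorem, every compact subset of $\mathcal C$ contains sets $Q$ as in (c) whose complements in it have arbitrarily small measure. Convergence in measure follows from (8). If $\varepsilon_j\log j\to0$, the bounds (8) are summable for every $\eta>0$, and the Borel–Cantelli lemma applies. ∎

**Proof of Proposition IV.4.** Lemma A.1 gives $-4s\log\rho_s\ge d_K^2-Cs^\theta$. In the other direction, restrict the integral defining $\rho_s(x)$ to a ball of radius $a$ about a point of $K$ nearest to $x$. This gives
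$$-4s\log\rho_s\le(d_K+a)^2+Cs^\theta+4s\log(1/\beta(a)).$$
Since $0\le4s\log(C_0s^{-D})\le Cs^\theta$, taking square roots proves the first assertion.

Fix $s$ and $x$, and consider the probability measure
$$\nu(dy)=\frac{p_s(x,y)}{\rho_s(x)}\,\mu(dy).$$
Its relative entropy with respect to $\mu$ is nonnegative, so $\log\rho_s\le\int\log p_s\,d\nu$. Together with (9), this gives
$$\Lambda_s\ge-\int\log p_s\,d\nu,\qquad\int N\,d\nu\le C\Lambda_s . \tag{22}$$

We have $\nabla_c\Lambda_s=-\int\nabla_c\log p_s\,d\nu$. By Lemma A.2(b) and (22), $|\nabla_c\Lambda_s|\le C\sqrt{\Lambda_s/s}$. Since $\nabla_cR_s=\sqrt{s/\Lambda_s}\,\nabla_c\Lambda_s$, the second assertion follows.

Finally,
$$\partial_s(s\Lambda_s)=\Lambda_s-D-\int s\,\partial_s\log p_s\,d\nu .$$
By (19) and the first inequality in (22), this is at least $-Cs^{2\gamma-1}$. By Lemma A.2(b) and the second inequality in (22), it is also at least $-C\Lambda_s$. The geometric mean of the two bounds gives
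$$\partial_s(s\Lambda_s)\ge-Cs^{\gamma-1/2}\sqrt{\Lambda_s}.$$
Dividing by $\sqrt{s\Lambda_s}$ proves the third assertion. ∎

**Proof of Theorem IV.5.** Write $s=T-t$. By (10),
$$\nabla_c\log\rho_s=-\sqrt{\Lambda_s/s}\ \nabla_cR_s .$$
Proposition IV.4 therefore gives, for almost every $t$,
$$\frac d{dt}R_s(x(t))\le Cs^{\gamma-1}-\kappa\sqrt{\Lambda_s/s}\ |\nabla_cR_s|^2+C|w| . \tag{23}$$
Drop the negative term and integrate from $t_0$ to $t$. Comparing $R$ with $d_K$ at both ends gives (11). ∎

**Proof of Theorem IV.6.** Evaluate all quantities along the trajectory from $x$, with $s=T-t$. Then
$$|u|=\sqrt{\Lambda_s/s}\ |\nabla_cR_s|\le\tfrac12\sqrt{\Lambda_s/s}\ |\nabla_cR_s|^2+\tfrac12\sqrt{\Lambda_s/s}. \tag{24}$$
Use (23) with $\kappa=1$ and $w=0$. Since $R\ge0$, the first term on the right of (24) has integral at most $\frac12R_T(x)+CT^\gamma$.

For the second term, (6) says that $\rho_s(x(t))J_t$ is constant. Hence
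$$\Lambda_s(x(t))=\Lambda_T(x)+D\log(T/s)+\log J_{T-s}(x).$$
Taking square roots and integrating gives
$$\frac12\int_0^T\sqrt{\Lambda_s/s}\ ds\le\tfrac12R_T(x)+C\sqrt T+\sqrt T\,Z(x), \tag{25}$$
where
$$Z(x)=\int_0^T\sqrt{\log^+J_{T-s}(x)}\ \frac{ds}{2\sqrt{sT}} .$$
Adding the two estimates and using Proposition IV.4, we obtain
$$\ell(x)\le d_K(x)+\alpha(T)+\sqrt T\,Z(x).$$

The measure $ds/(2\sqrt{sT})$ has total mass one on $[0,T]$, and $z\mapsto e^{z^2}$ is convex. Also $\int J_t\,d\mathfrak m=1$, because the flow is a diffeomorphism of $M$. By Jensen's inequality,
$$\int_Me^{Z^2}d\mathfrak m\le\int_0^T\!\!\int_M(1+J_{T-s})\,d\mathfrak m\,\frac{ds}{2\sqrt{sT}}=2 .$$
Markov's inequality gives (12), and $Z$ is finite almost everywhere.

Where $Z$ is finite, the trajectory has finite length and so has a limit. Since $\sqrt{\Lambda_s/s}=R_s/(2s)$, the finiteness of (25) forces $\liminf_{s\to0}R_s=0$ along the trajectory. By Proposition IV.4, the limit lies in $K$. ∎

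**Proof of Corollary IV.7.** By the Chow–Rashevsky theorem, $d_K^\Omega$ is finite and continuous on $\Omega$. Cover $Q$ by finitely many small control balls, and join their centers to $K$ by nearly shortest trajectories. This produces a compact set $F\subset\Omega$ containing $K\cup Q$, within which every $x\in Q$ can reach $K$ with length at most $d_K^\Omega(x)+\eta/3$.

Choose open sets $F\subset U_1\Subset U_2\Subset U_3\Subset\Omega$. Regard $U_3$ as a subset of a large flat torus $M$ with normalized Lebesgue measure. For a small $\chi_0>0$, choose $\chi\in C_c^\infty(U_3;[0,1])$ with
$$\chi=1\text{ on }F,\qquad\chi>0\text{ on }\overline{U_2},\qquad\chi\le\chi_0\text{ on }\overline{U_2}\setminus U_1 .$$
Let $\psi\ge0$ be smooth on $M$ and vanish exactly on $\overline{U_2}$. The fields $\chi g_1,\dots,\chi g_m,\psi\partial_1,\dots,\psi\partial_n$ satisfy Assumption IV.3 on $M$. Use their forward process, and let $\tilde d_K$ be their distance to $K$. Then $\tilde d_K\le d_K^\Omega+\eta/3$ on $Q$.

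Any trajectory of these fields from $K$ to the complement of $U_2$ crosses $\overline{U_2}\setminus U_1$. Its length is therefore at least $c'/\chi_0$, with $c'>0$ independent of $\chi_0$. Fix $\chi_0$ so that this exceeds $\max_Qd^\Omega_K+\eta$. Then take $T$ small enough that $\alpha(T)\le\eta/3$.

By Theorem IV.5, every trajectory of the time-reversing law from $Q$ stays in $U_2$. There the added fields vanish, so the trajectory solves the original system with $u=\chi^2\nabla_c\log\rho_{T-t}$. Since $\chi\le1$, its length for the original system is at most its length for the modified one. Theorem IV.6, applied with $\eta/3$, gives the other two assertions. ∎

## References

[1] K. Elamvazhuthi, D. Gadginmath and F. Pasqualetti, "Score matching diffusion based feedback control and planning of nonlinear systems," arXiv:2504.09836, 2025.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, "Score-based generative modeling through stochastic differential equations," *ICLR*, 2021.

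[3] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, 1978.

[4] H. J. Kappen, "Linear theory for control of nonlinear stochastic systems," *Phys. Rev. Lett.*, vol. 95, 2005.

[5] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[6] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

[7] K. Kunisch and D. Vásquez-Varas, "Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," *J. Differential Equations*, 2024.

[8] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," *J. Eur. Math. Soc.*, vol. 11, 2009.

[9] E. Grong, K. Habermann and S. Sommer, "Score matching for sub-Riemannian bridge sampling," arXiv:2404.15258, 2024.

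[10] Y. Mei, A. Taghvaei and A. Pakniyat, "A time-reversal control synthesis for steering the state of stochastic systems," arXiv:2504.00238, 2025.

[11] K. Elamvazhuthi, "Flow matching for measure transport and feedback control of control-affine systems," arXiv:2510.02706, 2025.

[12] K. Elamvazhuthi, "Notes on generative modeling for feedback control and planning," arXiv:2609.33164, 2026.

[13] F. Permenter and C. Yuan, "Interpreting and improving diffusion models from an optimization perspective," *ICML*, 2024.

[14] A. Kharitenko, Z. Shen, R. de Santi, N. He and F. Dörfler, "Landing with the score: Riemannian optimization through denoising," arXiv:2509.23357, 2025.

[15] H. Lavenant and F. Santambrogio, "The flow map of the Fokker–Planck equation does not provide optimal transport," *Appl. Math. Lett.*, vol. 133, 2022.

[16] R. W. Neel and L. Sacchelli, "Uniform, localized asymptotics for sub-Riemannian heat kernels and diffusions," arXiv:2012.12888, 2020.

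[17] "Li–Yau inequalities on Dirichlet spaces," arXiv:2612.09973, 2026.

[18] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[19] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp.*, vol. III, 1972.

[20] A. Nagel, E. M. Stein and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[21] D. Jerison and A. Sánchez-Calle, "Estimates for the heat kernel for a sum of squares of vector fields," *Indiana Univ. Math. J.*, vol. 35, 1986.

[22] K.-T. Sturm, "Analysis on local Dirichlet spaces II: Upper Gaussian estimates for the fundamental solutions of parabolic equations," *Osaka J. Math.*, vol. 32, 1995.

[23] R. Léandre, "Majoration en temps petit de la densité d'une diffusion dégénérée," *Probab. Theory Related Fields*, vol. 74, 1987; and "Minoration en temps petit de la densité d'une diffusion dégénérée," *J. Funct. Anal.*, vol. 74, 1987.
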